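# The Price of Inter-Neuron Factoring: Circuit Size versus Resolution Length for Random Binarized Layers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inter-neuron factoring shrinks a layer of a Binarized Neural Network (BNN) by sharing counting units among neurons. We determine how far this can go before verification becomes hard for resolution. We consider almost all fully connected $n\times n$ layers, built from two-operand adders, and tight threshold properties of two outputs, each checked on the logic that feeds those two outputs.

Factoring can reduce the number of wires entering counting units by a ratio $r=(1-o(1))\log n/\log\log n$ while all these properties keep polynomial-length proofs. This threshold is sharp. Above it, the best achievable length for the hardest pair of outputs is $2^{2^{(2+o(1))r}}$, and every factoring with the fewest wires forces length $2^{n^{1-o(1)}}$. For arbitrarily nested sharing of adders, we determine up to a constant factor the smallest circuit size compatible with a given proof length.

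## 1 Introduction

A neural network on an embedded device has to be small, and one in a safety-critical system has to be verified. Binarized Neural Networks [6] are attractive on both counts. A trained BNN is a Boolean circuit in which every neuron counts literals, so it is cheap to build and can be handed to a SAT solver.

Cheng, Nührenberg, Huang and Ruess [3] observed that neurons whose weights agree on some inputs can share the unit that counts those inputs. They call this *factoring*, prove that maximizing the saving is NP-hard, and give a heuristic that speeds up most of their experiments. The factoring is computed from the weights alone. The properties they check ask whether two outputs can be large at the same time.

In this paper we ask whether an optimal factoring would be desirable if it could be found. Besides removing gates, a factoring constrains the order in which each neuron adds its inputs, and incompatible orders may be hard for a solver to compare. Is there always a factoring that is nearly optimal and also easy to verify?

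For resolution, the proof system underlying clause-learning solvers, the answer is no. We study a single $n\times n$ layer and two-output properties that are unsatisfiable by a margin of one. As usual, logic that does not feed the property is removed from the formula. For almost all weight matrices we prove the following.

- The best factorings compress the layer by a ratio of $(\frac12+o(1))\log n$. Polynomial-length proofs can be kept up to the ratio $(1+o(1))\log n/\log\log n$ and no further.
- Past this threshold, the best possible proof length for the hardest pair of outputs is doubly exponential in the ratio. We determine the constant in the top exponent.
- If shared sums may themselves be built from shared sums, the smallest adder circuit with proofs of length at most $2^s$ has size $\Theta\big(\frac{n^2}{\log n}\log\frac{2\log n}{\log s}\big)$. This holds from polynomial length up to length $2^n$.

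The lower bounds apply to every factoring, every arrangement of the adders, and every clausal encoding of the individual adders. All of these may be chosen after seeing the weights. The main idea is that a small circuit with short proofs yields an impossibly short description of the weight matrix.

Section 2 fixes the model, and Section 3 states the results. Section 4 describes the factorings that attain the bounds. Section 5 discusses earlier work and Section 6 concludes. All proofs are in the appendix.

## 2 Preliminaries

Logarithms are binary and $n$ is sufficiently large. We write
$$\Lambda=\log n,\qquad \lambda=\log\log n,\qquad r_0=\Lambda/\lambda .$$

A *layer* is a matrix $W\in\{\pm1\}^{n\times n}$ whose rows are neurons and whose columns are inputs. Let $\ell_{ij}$ be the literal $x_j$ if $w_{ij}=+1$, and $\neg x_j$ otherwise. Neuron $i$ computes $\mathsf{out}_i=\sum_j\ell_{ij}$. We omit biases, which only shift thresholds. *Almost all* layers means a fraction $1-o(1)$ of all such matrices.

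**Definition 1 (counting circuit).** A counting circuit is a directed acyclic graph whose sources are literals. Every other node $v$ is an *adder*. It has two children, which depend on disjoint sets of inputs, and it counts the $|v|$ literals below it. For each neuron $i$, some node counts exactly $\ell_{i1},\dots,\ell_{in}$. This node and its descendants form a binary tree $T_i$ with one leaf per column. The *size* of the circuit is $\sum_v\lceil\log(|v|+1)\rceil$, summed over the adders.

With ripple-carry adders, the size is the number of gates up to a constant factor.

**Definition 2 (encoding).** An encoding gives each adder $v$ its own output variables. It also gives each value $0,\dots,|v|$ a *code*, which is an assignment to these variables. A literal carries its value in its input variable.

Each adder has a CNF formula over its outputs, its children's outputs and private variables. The formula must be satisfiable whenever the children carry the codes of $\alpha$ and $\beta$ and the adder carries the code of $\alpha+\beta$. Similarly, a comparator for $\mathsf{out}_i\ge t$ is a CNF formula over the outputs of the root of $T_i$ and private variables. It must be satisfiable on the code of every value at least $t$.

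This covers binary adders, unary adders and merging networks. Our upper bounds use the *standard encoding*, the Tseitin translation of binary ripple-carry adders and comparators. Each of these has $O(\Lambda)$ variables.

If the rows of two distinct neurons $a,b$ differ in $d$ columns, then $\mathsf{out}_a+\mathsf{out}_b\le 2n-d$. Hence no input satisfies the risk property
$$\mathsf{out}_a\ \ge\ n-\lceil d/2\rceil+1\quad\wedge\quad \mathsf{out}_b\ \ge\ n-\lfloor d/2\rfloor. \tag{1}$$

**Definition 3 (miter and easy neurons).** The *miter* $\Phi_{ab}$ is the conjunction of the formulas of the adders in $T_a$ and $T_b$ and of the two comparators in (1). Let $R(a,b)$ be the least number of clauses in a resolution refutation of $\Phi_{ab}$, or $\infty$ if there is none. For an encoded circuit $C$, let $R(C)=\max_{a\ne b}R(a,b)$. A neuron $b$ is *$s$-easy* if $R(a,b)\le2^s$ for at least $\Lambda^4$ neurons $a$.

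## 3 Proof Length of Factored Layers

### 3.1 One level of factoring

Following [3], a *factoring* is a pair $(I,J)$ of nonempty sets of rows and columns such that the rows in $I$ agree on $J$. We allow $|I|=1$, which represents weights that remain unshared.

**Definition 4 (scheme, cost and ratio).** A *scheme* is a set of factorings whose rectangles $I\times J$ partition the entries of $W$. Its *cost* is $c_{\rm in}+c_{\rm out}$, where
$$c_{\rm in}=\sum_{(I,J)}|J|,\qquad c_{\rm out}=\sum_{(I,J)}|I|\,\lceil\log(|J|+1)\rceil .$$
Its *ratio* is $r=n^2/(c_{\rm in}+c_{\rm out})$. A circuit *realizes* the scheme if, for each $(I,J)$, the trees $T_i$ with $i\in I$ share a node whose columns are exactly $J$.

The cost counts the one-bit wires that enter counting units. The term $c_{\rm in}$ is $n^2$ minus the total saving in the sense of [3]. The term $c_{\rm out}$ counts the wires that carry the shared results to the neurons. It is needed once the number of factorings is unrestricted, since otherwise single-column factorings would appear to save almost everything.

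**Theorem 1 (factorings with short proofs).** *For every layer, in the standard encoding:*

*(a) Some scheme of ratio at least $(1-o(1))r_0$ is realized by a circuit $C$ of size $O(n^2/r_0)$ with $R(C)=n^{O(1)}$.*

*(b) For each integer $1\le\rho\le\Lambda-4\lambda$, some scheme of ratio at least $(1-o(1))\rho/2$ is realized by a circuit $C$ with $\log R(C)=O(2^\rho\Lambda^4)$.*

For almost all layers, these two constructions are asymptotically the best possible.

**Theorem 2 (the price of factoring).** *For almost all layers the following holds. Take any scheme of ratio $r\ge r_0$, any circuit realizing it, any encoding, and any $s\ge1$. Then the fraction of $s$-easy neurons is at most*
$$\frac{\max\{r_0,\ \tfrac12\log s\}}{r}+o(1),$$
*where the error term depends only on $n$.*

The proof glues $T_a$ and $T_b$ together at inputs on which the two neurons disagree. If the resulting graph contains a large expander, every refutation is long. Otherwise the graph breaks into small pieces. The inputs of a factoring then come from small, cheaply described sets, so each can be named with about $\log s$ bits instead of $\log n$. If too many neurons are easy, this compresses $W$.

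Let $R^*(r)$ be the least $R(C)$, in the standard encoding, over circuits realizing a scheme of ratio at least $r$.

**Corollary 1 (sharp threshold).** *Fix $\varepsilon,\delta\in(0,1)$. For almost all layers:*

*(i) If $r\le(1-\varepsilon)r_0$, then $R^*(r)=n^{O(1)}$.*

*(ii) If $(1+\varepsilon)r_0\le r\le(\frac12-\varepsilon)\Lambda$, then $\log\log R^*(r)=(2+o(1))\,r$.*

*(iii) The minimum cost of a scheme is $(2+o(1))n^2/\Lambda$. Every encoded circuit realizing a scheme of minimum cost has $R(C)\ge2^{n^{1-o(1)}}$, and at most a fraction $\delta+o(1)$ of its pairs have $R(a,b)\le 2^{n^\delta}$.*

### 3.2 Nested factoring

A general counting circuit may build shared sums from other shared sums. This softens the trade-off, but changes its two ends only by constant factors.

**Theorem 3 (arbitrary sharing).** *There is a constant $c_0\ge1$ such that, for almost all layers and all $s$ with $c_0\Lambda\le s\le n$, the minimum size of a counting circuit with $R(C)\le2^s$ is*
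$$\Theta\!\left(\frac{n^2}{\log n}\,\log\frac{2\log n}{\log s}\right).$$
*The upper bound holds for every layer in the standard encoding. The lower bound holds for every encoding, and needs only that half of the neurons are $s$-easy.*

Thus the smallest counting circuits have size $\Theta(n^2/\log n)$, and all circuits within a constant factor of that size have $R(C)\ge2^{n^{\Omega(1)}}$. Polynomial-length proofs cost an extra factor of $\Theta(\log\log n)$ in size.

**Remark (equivalence checking).** The same obstacle arises in checking that the factoring preserves the activations. Consider the miter stating that the factored count of neuron $b$ is at least $\lceil n/2\rceil$, while an unfactored count of the same literals is not. Let the unfactored tree have one fixed shape and leaf order for all neurons. The lower bounds in Theorems 2 and 3 remain true if "$s$-easy" means that this miter has a refutation of length at most $2^s$.

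## 4 Constructions and Comparison

Both schemes of Theorem 1 can be computed in polynomial time.

The *column scheme* cuts the columns into blocks of length at most $k=\lfloor\Lambda-2\lambda\rfloor$, using $\lceil n/k\rceil$ blocks. For each block and each sign pattern that occurs on it, the rows with that pattern form one factoring. Every neuron can then add its inputs in the same order.

The *row scheme* with parameter $\rho$ cuts the rows into $\lceil n/\rho\rceil$ groups of size at most $\rho$. It cuts the columns into $\lceil n/K\rceil$ *segments* of length at most $K=2^\rho\lceil\Lambda^3\rceil$. Within one group and one segment, columns with the same sign pattern form a class $J$. Each class gives at most two factorings, one for the rows with sign $+1$ and one for the rows with sign $-1$. Different groups now add their inputs in different orders, but only within a segment.

In [3], the weights are partitioned into regions so that the heuristic can handle large layers in parallel. Here the segments serve a second purpose: they bound the proof length.

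| Scheme | Cost | $R(C)$ |
|---|---|---|
| No sharing, identical trees | $(1+o(1))\,n^2$ | $n^{O(1)}$ |
| Column scheme | $(1+o(1))\,n^2\lambda/\Lambda$ | $n^{O(1)}$ |
| Any scheme past the threshold | $\le(1-\varepsilon)\,n^2\lambda/\Lambda$ | $\ge2^{n^{2/\lambda}}$ |
| Any scheme of minimum cost | $(2+o(1))\,n^2/\Lambda$ | $\ge2^{n^{1-o(1)}}$ |

*Table 1. Cost and proof length for almost all layers, in the standard encoding.*

## 5 Related Work

Factoring and the two-output properties come from [3]. Chi and Jiang [5] use a matrix covering problem to reduce the area of dedicated BNN circuits. Narodytska et al. [12] study experimentally how the architecture and training of a BNN affect SAT solvers. We know of no earlier lower bound on proof length that follows from the size of a factored circuit alone.

The constructions adapt classical ideas. The column scheme is the method of Lupanov [11], also known from the Four Russians algorithm. The row scheme is a segmented version of its transpose, the mailman algorithm of Liberty and Zucker [9]. Krapivin et al. [8] determine the asymptotically optimal weight of biclique partitions, with lower bounds based on description length. Our counting arguments are of the same kind, but they also extract information from the existence of short proofs. That graphs with small separators have short descriptions is well known [2].

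The closest result in proof complexity is due to Chew, de Colnet, Slivovsky and Szeider [4]. They show that two contradictory parity constraints are exponentially hard for resolution when their relative order is random. Liew [10] proves that associativity of multiplication is hard for resolution by embedding a perfect matching principle [7] and treating circuit wires as local functions of edge variables. Our Lemma 2 uses a substitution of that kind, together with the width method of Ben-Sasson and Wigderson [1]. In these works the order is random or the architecture is prescribed. Here the designer chooses the adder trees, and we show that every sufficiently economical choice is hard.

## 6 Conclusions

For random layers and two-output miters, small circuits and short resolution proofs are compatible up to a precise point. The last factor of $\Theta(\log\log n)$ in size costs an exponential increase in proof length.

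The results are asymptotic, and we make no claim about trained weights or about the running times reported in [3]. They do not cover solvers that rewrite the circuit or reason with linear constraints, nor carry-save networks that never form the intermediate sums. Two questions remain open. One is whether the lower bounds survive if the logic of all other neurons is kept in the formula as auxiliary definitions. The other is how the trade-off changes when the property is unsatisfiable by a large margin.

## Appendix – Proof of Theorems

Write $\partial U$ for the set of edges with exactly one end in $U$. We use four known results.

- **Treewidth [13].** Suppose an unsatisfiable CNF formula has $N$ variables, and its primal graph has a tree decomposition with bags of size at most $w$. Then it has a resolution refutation of length $N2^{O(w)}$.
- **Size and width [1].** Suppose a CNF formula has $N$ variables and clauses of width at most $k_0$, and every refutation contains a clause of width at least $k\ge k_0$. Then every refutation has length $2^{\Omega((k-k_0)^2/N)}$.
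- **Seymour's theorem [15].** Every orientation of a bridgeless graph has a circulation with values in $\mathbb Z_6\setminus\{0\}$.
- **Hoffman's theorem [14].** In a digraph with integer lower and upper bounds on the edges, prescribe an integer net outflow at each vertex of a set $U$. If no integer flow meets these conditions, then for some $U'\subseteq U$ the total prescribed outflow lies outside the interval permitted by the bounds on $\partial U'$. (This form follows by contracting the complement of $U$.)

We also use the standard fact that substituting constants and literals for variables does not increase refutation length.

### A.1 Proof of Theorem 1

**Lemma 1.** *Partition the columns into segments of size at most $K$. Suppose that every $T_i$ has a node for each segment, and that all trees combine these nodes in the same way. Then $\log R(C)=O(K\Lambda)$ in the standard encoding.*

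*Proof.* Use the common tree above the segments as a tree decomposition of $\Phi_{ab}$. The bag of a segment holds its inputs and all variables of the adders of $T_a$ and $T_b$ inside it. The bag of an inner node holds all variables in the formulas of the two corresponding adders. Add the comparators to the root bag.

Every clause lies in a bag, and every variable lies in one bag or in two adjacent bags. The bags have size $O(K\Lambda)$. ∎

We also need a size estimate. Adding $k$ nodes, each counting at most $m$ literals, by a balanced tree takes size
$$\sum_{t\ge1}O\big(k2^{-t}\log(2^tm)\big)=O(k\log 2m). \tag{2}$$

*Part (a).* Each block of the column scheme contributes at most $k2^k\le n/\Lambda$ to $c_{\rm in}$, and at most $n(\lambda+1)$ to $c_{\rm out}$. There are $(1+o(1))n/\Lambda$ blocks, so the cost is at most $(1+o(1))n^2/r_0$.

Use the same balanced tree for all patterns of a block, and the same balanced tree over the blocks for all neurons. By (2), the size is $O(n^2/r_0)$. Lemma 1 applies with $K=1$.

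*Part (b).* Each group of the row scheme contributes at most $2n$ to $c_{\rm in}$. Since $K\le n$, it contributes at most
$$\lceil n/K\rceil\,\rho\,2^\rho(\Lambda+1)=O(n/\Lambda)$$
to $c_{\rm out}$. The cost is therefore at most $(2+o(1))n^2/\rho$.

Let each neuron first add its classes within each segment, and then combine the segments along a common tree. Lemma 1 gives the bound. ∎

### A.2 Expanders force long refutations

Let $D$ be the set of the $d\ge2$ columns in which rows $a$ and $b$ differ. For $X\subseteq D$, form the graph $G(a,b,X)$ from disjoint copies of $T_a$ and $T_b$ by identifying their leaves $j$ for each $j\in X$. It has fewer than $4n$ vertices and maximum degree at most three.

A graph on $h$ vertices is a *$\varphi$-expander* if $|\partial U|\ge\varphi|U|$ whenever $|U|\le h/2$.

**Lemma 2.** *Let $|X|\le\lfloor d/2\rfloor$ and $0<\varphi\le1$. If $G(a,b,X)$ contains a $\varphi$-expander on $h_0\ge1200/\varphi^2$ vertices as a subgraph, then $\log R(a,b)=\Omega(\varphi^3h_0)$ for every encoding.*

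*Proof.* **Step 1: removing bridges.** The 2-edge-connected components of the expander form a tree. Choose a component $H$ whose removal leaves parts with at most $h_0/2$ vertices each, and let $h=|V(H)|$.

Each part is attached to $H$ by a single edge, so it has at most $1/\varphi$ vertices. There are at most $3h$ parts. Hence $h\ge\varphi h_0/4$, and so $\varphi h\ge300$.

Any cut of $H$ extends to a cut of the expander with the same edges, by keeping each part with its point of attachment. Thus $H$ is a bridgeless $\varphi$-expander. If a tree leaf lies in $H$, then it belongs to $X$ and both its edges lie in $H$.

**Step 2: a fractional input.** Orient $T_a$ away from its root and $T_b$ towards its root. Take a nowhere-zero $\mathbb Z_6$-circulation $\psi$ on $H$ and extend it by zero. For $j\in X$, both edges at $j$ carry the same value $\psi_j\in\{0,\dots,5\}$. Put $u_j=\psi_j/6$.

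By induction up either tree, the value of $\psi$ on the edge above a node is the sum modulo 6 of the $\psi_j$ below it. Conservation at the root then shows that $\sum_{j\in X}u_j$ is an integer. Since $|X|\le\lfloor d/2\rfloor$, we can choose $u_j\in\{0,1\}$ for $j\in D\setminus X$ so that
$$\sum_{j\in D}u_j=\lfloor d/2\rfloor .$$

Set $\ell_{aj}=u_j$ and $\ell_{bj}=1-u_j$ for $j\in D$, and $\ell_{aj}=\ell_{bj}=1$ otherwise. For a node $v$ of either tree, let $f(v)\in[0,|v|]$ be the sum of these values below $v$. (An identified leaf has one value in each tree.)

Then $f(v)$ is a multiple of $1/6$, and it is non-integral exactly when the edge above $v$ lies in $H$. The root of $T_b$ meets its threshold in (1). The root of $T_a$ misses its threshold by one.

**Step 3: moving the contradiction into $H$.** The graph $H$ contains a cycle, and hence an adder of $T_a$. Choose such an adder $p$ with no proper ancestor in $H$. Both edges to its children lie in $H$.

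If $v$ is $p$ or an ancestor of $p$, then $f(v)$ is an integer. Also $f(v)<|v|$, because a descendant of $v$ has a non-integral value. Put $g(v)=f(v)+1$ on these nodes and $g(v)=f(v)$ elsewhere.

Now $0\le g(v)\le|v|$ everywhere, and both roots meet their thresholds. At every adder except $p$, the value of $g$ is the sum of the children's values. At $p$ it exceeds that sum by one.

**Step 4: the substitution.** Introduce a Boolean variable $z_e$ for each edge $e$ of $H$. Put $\mathrm{val}(v)=\lfloor g(v)\rfloor+z_e$ if the edge $e$ above $v$ lies in $H$, and $\mathrm{val}(v)=g(v)$ otherwise. Associate an equation $E_w$ with each vertex $w$ of $H$:

- at an adder, its value is the sum of its children's values;
- at a leaf, its values in the two trees sum to one.

We replace every variable of $\Phi_{ab}$ by a constant or a literal in $z$. An input $x_j$ is set according to $\mathrm{val}(\ell_{aj})$. The outputs of an adder $v$ are set to the code of $\mathrm{val}(v)$, which depends on at most one $z_e$.

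Adders outside $H$ and the two comparators see correct constant values, so we satisfy their formulas with constants. An adder shared by $T_a$ and $T_b$ involves only columns outside $D$. Its two copies therefore lie outside $H$ and both have value $|v|$, so there is no conflict.

For an adder $w$ in $H$, the equation $E_w$ says that a prescribed number of two or three literals are true. If it has more than one solution, it is equivalent to saying that exactly one of two or three literals is true. In all cases, every Boolean function on its solutions agrees there with a constant or a literal. For each solution, choose private variables that satisfy the adder's formula. Then replace each private variable by the resulting constant or literal.

The substituted formula $\Psi$ has at most $3h/2$ variables. Each of its clauses has width at most five. Each is implied by at most three equations, namely those of an adder and of its leaf children.

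**Step 5: width.** For the edge $e$ of $H$ above $v$, let $\delta_e=\mathrm{val}(v)-g(v)$ in $T_a$, and $\delta_e=g(v)-\mathrm{val}(v)$ in $T_b$. As $z_e$ ranges over $[0,1]$, the quantity $\delta_e$ ranges over an interval that contains $[-\frac16,\frac16]$ and is contained in $[-\frac56,\frac56]$.

The equation $E_w$ says that the net outflow of $\delta$ at $w$ is $1$ if $w=p$, and $0$ otherwise. For Boolean $z$, every net outflow is an integer. After replacing $z_e$ by $1-z_e$ on $T_b$, the equations form a flow problem with integer data, so Hoffman's theorem applies.

Let $E_U$ be the sum of the equations over $U$. It says that the net flow of $\delta$ out of $U$ is $1$ if $p\in U$, and $0$ otherwise. Taking $U=V(H)$ shows that the whole system is inconsistent.

Let $\mu(A)$ be the least number of equations that imply a clause $A$. This measure is subadditive under resolution, and is at most three on the clauses of $\Psi$.

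We claim that the empty clause has $\mu=h$. Let $U$ be a nonempty proper subset of $V(H)$. Then $\partial U\neq\emptyset$, so the maximum net outflow of $U$ is positive. It is attained at a Boolean point, so it is at least one. The value zero is attained at $\delta=0$. Thus $E_U$ has a solution with $z$ in the unit cube. By Hoffman's theorem, every proper subsystem has a Boolean solution, which proves the claim.

Every refutation of $\Psi$ therefore contains a clause $A$ with $h/4<\mu(A)\le h/2$. Let $k$ be its width, and let $U$ be a smallest set of vertices whose equations imply it. Fix $k$ variables so as to falsify $A$. By Hoffman's theorem and the minimality of $U$, the equation $E_U$ has no solution with the other variables in $[0,1]$.

Suppose $k'\le k$ edges of $\partial U$ are fixed. They contribute at most $5k'/6$ in absolute value. The other edges can contribute any amount of absolute value at most $(|\partial U|-k')/6$. Hence
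$$\frac{|\partial U|-k'}{6}<1+\frac{5k'}{6},$$
and so
$$\varphi h/4<\varphi|U|\le|\partial U|<6(k+1).$$
Since $\varphi h\ge300$, this gives $k-5\ge\varphi h/48$. The size–width relation yields $\log R(a,b)=\Omega(\varphi^2h)=\Omega(\varphi^3h_0)$. ∎

### A.3 Short refutations force locality

**Lemma 3.** *For almost all layers, every encoded counting circuit and every $s\ge1$, there is a list of at most $n^2/\Lambda^3$ sets of columns, called windows, with these properties:*

1. *Each window has size at most $L=s\Lambda^{17}$.*
2. *For each $s$-easy neuron $b$, edges can be deleted from $T_b$ to leave at most $n/\Lambda^3$ connected pieces, such that the columns of each piece lie in one window.*
3. *A fixed procedure, which knows neither the layer nor the circuit, can decode the list from $o(n^2)$ bits.*

*Proof.* Let $q=\lceil4\lambda\rceil$. By Chernoff's inequality and a union bound, almost all layers have two properties. Any two rows differ in at least two columns, and any $q+1$ rows all agree in at most $2n/\Lambda^4$ columns.

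Call $a$ a *partner* of $b$ if $R(a,b)\le 2^s$. Sample each neuron independently with probability $\Lambda^{-2}$. An easy neuron has fewer than $q$ sampled partners with probability at most $e^{-\Lambda^2/8}$. So there is a *pool* of at most $2n/\Lambda^2$ neurons that contains $q$ partners of every easy neuron.

Fix an easy $b$ and $q$ of its partners in the pool. For each such partner $a$, split the set $D$ of disagreeing columns into three sets of size at most $\lfloor|D|/2\rfloor$. This gives $3q$ graphs $G(a,b,X)$. The sets $X$ cover all but at most $2n/\Lambda^4$ columns, which we call *exceptional*.

**Cutting the graphs.** Let $\varphi=\Lambda^{-5}$. In each graph, as long as some component is not a $\varphi$-expander, delete the edges of a cut that violates expansion. Charge these edges to the vertices on the smaller side. A vertex is charged at most $\log 4n$ times, and less than $\varphi$ each time. So at most $5n/\Lambda^4$ edges are deleted.

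Every final component has at most $s\Lambda^{16}$ vertices. Otherwise Lemma 2 would give $\log R(a,b)=\Omega(s\Lambda)$, which exceeds $s$.

**Defining the windows.** Delete from $T_b$ every edge that was deleted in one of the $3q$ graphs. Also delete the edges above exceptional leaves. At most $n/\Lambda^3$ pieces remain.

An exceptional leaf $j$ gets the window $\{j\}$. Any other piece lies within one component of each graph $G(a,b,X)$. Take all columns whose $T_a$-leaf lies in that component, and let the window be the union of these $3q$ sets.

The window has size at most $3qs\Lambda^{16}\le L$. It contains every column of the piece, because each such leaf of $T_b$ is identified with a leaf of some $T_a$.

**Describing the windows.** First write down the trees of the pool. This takes $O(n\Lambda)$ bits per tree and $O(n^2/\Lambda)$ bits in total. Then record the following for each easy $b$:

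- for each of its $3q$ graphs, the neuron $a$, the edges deleted from $T_a$, and a component label for each resulting part of $T_a$;
- for each piece of $T_b$, its $3q$ component labels or its exceptional column.

This determines the windows without describing $T_b$ or the sets $X$. It takes $O(qn/\Lambda^2)$ bits per neuron, so the total is $o(n^2)$. ∎

### A.4 Proof of Theorem 2 and Corollary 1

Under a fixed decoding procedure, fewer than $2^{n^2-n}$ matrices have a description shorter than $n^2-n$ bits. So almost all layers need at least $n^2-n$ bits. We now give a description of $W$.

Let $B$ be the set of $s$-easy neurons, with $|B|=\beta n$. Call a factoring *wide* if $|J|\ge\Lambda/\lambda^2$, and *narrow* otherwise. For a sign $\sigma$, let $J^\sigma$ be the set of columns of $J$ in which the rows of $I$ have sign $\sigma$. Choose $\sigma$ so that
$$\sum_{(I,J)}|J^\sigma|\le c_{\rm in}/2 .$$
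The rows in $B$ are determined by the positions of their $\sigma$-entries. The description has four parts.

1. *General data.* Record $\sigma$, the set $B$, the windows of Lemma 3, and all rows outside $B$. This takes $(1-\beta)n^2+o(n^2)$ bits.

2. *Narrow factorings.* Since $c_{\rm out}\le n^2/r_0$, these cover at most $(\Lambda/\lambda^2)c_{\rm out}\le n^2/\lambda$ entries. Record their $\sigma$-entries as a sparse subset of the matrix. This takes $O(n^2\log\lambda/\lambda)=o(n^2)$ bits.

3. *Rows of wide factorings.* For each wide $(I,J)$ with $I\cap B\ne\emptyset$, list $I$ using $\lceil\Lambda\rceil$ bits per row. Since $\log(|J|+1)\ge\lambda-2\log\lambda$, the total is at most $(1+o(1))r_0c_{\rm out}=r_0c_{\rm out}+o(n^2)$.

4. *Columns of wide factorings.* For each of these factorings, choose $b\in I\cap B$. The pieces of $T_b$ split $J^\sigma$ into fragments. For each fragment, name a window that contains it, and give the positions of its columns in that window. The positions take at most
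$$\tfrac12c_{\rm in}(\log L+1)=\tfrac12c_{\rm in}\log s+o(n^2)$$
bits, because $c_{\rm in}\le n^2/r_0$.

It remains to count window names and list lengths, which take $O(\Lambda)$ bits per factoring or fragment. There are at most $c_{\rm in}\lambda^2/\Lambda$ wide factorings. The number of fragments of a factoring is at most one plus the number of deleted edges below its node in $T_b$. Distinct factorings occupy disjoint subtrees of $T_b$, so these edges number at most $n^2/\Lambda^3$ in total. The overhead is therefore $O(c_{\rm in}\lambda^2+n^2/\Lambda^2)=o(n^2)$.

Comparing the total length with $n^2-n$ gives
$$\beta n^2\ \le\ r_0\,c_{\rm out}+\tfrac12c_{\rm in}\log s+o(n^2)\ \le\ \max\{r_0,\tfrac12\log s\}\,\frac{n^2}{r}+o(n^2).$$
This proves Theorem 2. ∎

*Proof of Corollary 1.* Part (i) follows from Theorem 1(a).

For (ii), let $C$ realize a scheme of ratio at least $r\ge(1+\varepsilon)r_0$, and put $s=\max\{1,\log R(C)\}$. Every neuron is $s$-easy, so Theorem 2 gives $\log s\ge(2-o(1))r$. Theorem 1(b) with a suitable $\rho=(2+o(1))r$ gives the matching upper bound, since $\lambda=o(r)$.

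For (iii), every scheme is realized by some circuit, and a standard miter has $O(n\Lambda)$ variables. Hence that circuit has $\log R(C)=O(n\Lambda)$, and the preceding lower bound forces $r\le(\frac12+o(1))\Lambda$. Theorem 1(b) with $\rho=\lfloor\Lambda-4\lambda\rfloor$ attains this ratio. At this ratio, the same lower bound gives $R(C)\ge2^{n^{1-o(1)}}$ for every encoding.

Finally, Theorem 2 with $s=n^\delta$ gives $\beta\le\delta+o(1)$. At most $\beta n^2+n\Lambda^4$ pairs have $R(a,b)\le2^s$. ∎

### A.5 Proof of Theorem 3

Put $y=\Lambda/\log s$, so that $1\le y\le\Lambda/\lambda$.

*Lower bound.* Suppose that at least half of the neurons are $s$-easy, and let $Z$ be the size of the circuit. We may assume $Z\le n^2$. Apply Lemma 3, and put $m=\lceil\sqrt{2y}\,\rceil$, so that $2\le m\le\Lambda$.

Consider the adders in the trees of easy neurons. Call such an adder $v$ *local* if $|v|\le m$ and, in one of these trees containing it, no edge below $v$ is deleted. The columns of a local adder lie in one window.

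There are at most $Z/\log m$ adders with $|v|>m$. In a tree, each deleted edge lies below at most $m$ adders with $|v|\le m$. So at most $Z/\log m+n^2/\Lambda^2$ of the adders under consideration are not local.

Describe $W$ as follows.

1. Record the set of easy neurons, all other rows, and the windows. This takes at most $n^2/2+o(n^2)$ bits.
2. Assign each local adder to a window containing its columns. For each window, give the number of its adders and list their sets of literals. Since $s\ge\Lambda$, one adder takes $O(m\log L)=O(m\log s)$ bits. There are at most $Z$ local adders.
3. Give every other adder by pointers to its two children, and every easy neuron by a pointer to its root. A pointer takes $O(\Lambda)$ bits.

This determines the literals of every easy neuron, and hence $W$. For almost all layers it follows that
$$\frac{n^2}2-o(n^2)\ \le\ Z\cdot O\!\left(m\log s+\frac{\Lambda}{\log m}\right)=Z\cdot O\!\left(\frac{\Lambda}{\log 2y}\right),$$
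where we used $m\log s=O(\Lambda/\sqrt y)$. Thus $Z=\Omega(n^2\log(2y)/\Lambda)$.

*Upper bound.* If $s\le\Lambda^{20}$, then $\log2y=\Theta(\lambda)$. Theorem 1(a) then suffices, provided $c_0$ is large enough.

Otherwise use the row scheme with $\rho=\lfloor\frac14\log s\rfloor$, and put $m=\lfloor\Lambda/(4\rho)\rfloor$. Then
$$1\le m\le2y,\qquad \rho m\ge\Lambda/8,\qquad 2K+1\le2^{2\rho},\qquad K\Lambda=o(s).$$
Build the circuit in three stages.

1. In each segment, count every set of at most $m$ literals on distinct inputs, using one new adder per set. There are at most $n(2K+1)^m\le n^{3/2}$ such sets, so this takes size $O(n^{3/2}\lambda)$.
2. Compute each factoring $(I,J)$ by a balanced tree over $\lceil|J|/m\rceil$ of these sets. The scheme has $c_{\rm in}=O(n^2/\rho)$ and $O(n^2/\Lambda^3)$ factorings. Hence $\sum\lceil|J|/m\rceil=O(n^2/\Lambda)$, and by (2) this stage takes size $O(n^2\log(2m)/\Lambda)$.
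3. Let each neuron add its $O(n/\Lambda^3)$ factorings, first within segments and then along a common tree. This takes size $O(n^2/\Lambda^2)$.

The total size is $O(n^2\log(2y)/\Lambda)$. Lemma 1 gives $\log R(C)=O(K\Lambda)\le s$. ∎

### A.6 Proof of the remark

Regard the unfactored tree of $b$ as the tree of an additional neuron $a$ whose row is the negation of row $b$. To do so, read the code of $\alpha$ at a node $v$ as the code of $|v|-\alpha$. The equivalence miter is then $\Phi_{ab}$ with $d=n$, so Lemma 2 applies.

In the proof of Lemma 3, replace the pool by the one fixed tree. Three graphs per neuron now cover all columns, so there are no exceptional columns. The lower bounds in Theorems 2 and 3 use easiness only through Lemma 3, and their proofs are unchanged. ∎
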